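\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Asymptotically Exact Revenue Cost of Quantized Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a seller who serves buyers with independent private values under a downward-closed feasibility constraint, and who receives one of $k$ messages from each buyer. We determine the worst-case fraction of the optimal analog revenue that the seller can keep when at most $r$ units can be allocated. As $r\to\infty$ with $2\le k\le r^{o(1)}$, this fraction is
\[
c(\Lambda)=\min_{s\ge0}\Big\{e^{-s}+(1-e^{-s})\frac{s}{\Lambda}\Big\},\qquad \Lambda=\frac{\ln r}{k-1},
\]
up to an error of smaller order than both $c(\Lambda)$ and $1-c(\Lambda)$. Thus binary bids guarantee a $(1+o(1))\ln\ln r/\ln r$ fraction, and $\log_2\ln r+O(1)$ bits per buyer are necessary and sufficient for any fixed fraction in $(0,1)$. The bound is achieved in dominant strategies by randomly shifted geometric thresholds. The converse covers all Bayesian equilibria and needs only identically distributed regular buyers. It holds for win-or-lose allocations with simultaneous bids, and for position auctions even with interactive bids.
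\end{abstract}

\section{Introduction}

Optimal auction theory tells a seller how to allocate scarce resources among buyers whose values are private. For independent scalar values, Myerson's solution \cite{myerson} extends to general feasibility constraints \cite{hartline}, such as which users can share a band, which flows fit in a network, or who receives which channel. This solution asks each buyer to report a real number. Cao, Brahma and Varshney \cite{cao}, motivated by sensor management, spectrum allocation and routing, asked how an auction should be designed when the report is one bit. For a single object they found the optimal auction for given quantization thresholds. They optimized the threshold for one uniform buyer, and studied the loss against analog bids numerically. Their applications typically have many winners, which raises two general questions: \emph{how much revenue can quantization destroy, and which thresholds best protect against this loss?}

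Much of the literature suggests that a few bits are enough. Blumrosen, Nisan and Segal \cite{bns} showed that $k$ bids lose $O(1/k^2)$ for one object and a fixed number of buyers (see also \cite{kos,bf}). Wilson \cite{wilson} found the same rate for priority classes, and McAfee \cite{mcafee} showed that two classes secure half of the gain from assortative matching under hazard rate conditions. For general constraints, near-optimal auctions can be obtained by rounding virtual values \cite{mr} or values \cite{gn}, with a number of levels that depends on the range of the values. Closest to our setting, Feldman, Gkatzelis, Gravin and Schoepflin \cite{fggs} showed that one price offer per buyer approximates the optimal \emph{welfare} within $O(\log\log d)$, where $d$ is the number of maximal feasible sets. For $N$ buyers this is $O(\log N)$. The tight factor for general clock auctions was recently found to be $\Theta(\log\log d/\log\log\log d)$ \cite{clock}. That restriction differs from ours, since a clock auction may question a buyer many times but cannot serve one who has declined an offer. To our knowledge, the worst-case tradeoff between revenue and message length under general constraints has not been determined before.

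In this paper we find this tradeoff, including its constants, for independent values and downward-closed constraints, when the supply $r$ is large and $k\le r^{o(1)}$. It is a single explicit curve $c(\Lambda)$ in the variable $\Lambda=\ln r/(k-1)$, with three regimes:
\begin{inparaenum}[\itshape a\upshape)]
\item \emph{binary bids} guarantee a $(1+o(1))\ln\ln r/\ln r$ fraction of the revenue and no more;
\item \emph{a fixed fraction} $\gamma_0\in(0,1)$ takes $(1+o(1))\ln r/c^{-1}(\gamma_0)$ levels; and
\item \emph{fine quantization}, with $k/\ln r\to\infty$, loses a $(1+o(1))\ln r/(4k)$ fraction, so that in this range the worst-case loss decays as $1/k$ and not as $1/k^2$.
\end{inparaenum}
Here the number of buyers is unrestricted. The first statement also holds with the number of buyers in place of $r$.

One choice of thresholds achieves the whole curve. It uses a geometric grid of virtual values, as in \cite{mr}, shifted at random as in dithering \cite{gray} and consensus auctions \cite{gh}. We shift the grid independently for each buyer, and compare the quantized and analog virtual values in the increasing convex order \cite{ss} instead of pointwise. We then show that this comparison is asymptotically lossless: no quantizer, equilibrium or randomization does better in the worst case. For position auctions, interaction does not help either.

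Section II gives the model, and Section III formulates the problem and states the main theorem. Section IV treats given thresholds. Section V constructs the thresholds, establishes their optimality and discusses spectrum auctions. Section VI concludes, and the proofs are in the appendices.

\section{Auction Model}

There are $N$ risk-neutral buyers. Their values $v_i$ are independent, and $v_i$ has a distribution $F_i$ with a positive density on $[a_i,b_i]$, where $0\le a_i<b_i<\infty$. A buyer who receives the quantity $q_i$ and pays $p_i$ has utility $v_iq_i-p_i$. The seller's utility is the sum of the payments.

The allocation $\mathbf q$ must lie in an \emph{environment} $Q\subseteq[0,1]^N$, which is compact, convex and downward closed. We measure each buyer's quantity in units of the most he can receive, so $Q$ contains the unit vectors. The \emph{supply} of $Q$ is $\max_{\mathbf q\in Q}\sum_iq_i$. Two families are of special interest.
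\begin{itemize}
\item \emph{Win-or-lose environments}: $Q$ is the convex hull of the indicator vectors of a downward-closed family of sets of winners. The supply is the largest possible number of winners.
\item \emph{Position environments}: there are positions of sizes $1=g_1\ge\dots\ge g_N\ge0$, and $Q$ is the convex hull of the allocations that give distinct positions to some of the buyers. The supply is $\sum_hg_h$.
\end{itemize}

In a \emph{$k$-level auction}, the buyers simultaneously send one of $k$ messages each, and the seller then chooses the allocation and the payments. Public and private randomization are allowed, and the strategies need not be threshold rules. In an \emph{interactive $k$-level auction}, the buyers speak in turns. The seller chooses each speaker and his alphabet adaptively, and may disclose any earlier messages. The product of the alphabet sizes used by any one buyer must be at most $k$. For $k=2^b$, this includes every protocol in which each buyer sends at most $b$ bits in total.

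Let $u_i=1-F_i(v_i)$, which is uniform on $[0,1]$. Let $R_i(u)=uF_i^{-1}(1-u)$, and let $\bar R_i$ be its least concave majorant. The (ironed) \emph{virtual value} of buyer $i$ is $\phi_i=\bar R_i'(u_i)$. The buyer is \emph{regular} if $R_i$ is concave. We write $x^+=\max(x,0)$ and
\[
G(\mathbf x)=\max_{\mathbf q\in Q}\sum_iq_ix_i .
\]
Since $Q$ is downward closed, $G(\mathbf x)=G(\mathbf x^+)$. We use Myerson's theorem in the following form \cite{myerson,hartline}. In any Bayesian equilibrium of any mechanism in which all interim utilities are nonnegative, the expected revenue is at most $\E\sum_iq_i\phi_i$. With analog bids, the optimal expected revenue is
\[
W=\E\,G(\boldsymbol\phi).
\]

\section{Problem Formulation and Main Result}

Let $\mathcal U_k$ be the supremum of the expected revenue over all $k$-level auctions and strategies that satisfy two constraints.
\begin{itemize}
\item \emph{Individual rationality (IR)}: each buyer has nonnegative expected utility, whatever his value.
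\item \emph{Incentive compatibility (IC)}: the strategies form a Bayesian equilibrium.
\end{itemize}
We seek the guarantee
\[
\gamma(r,k)=\inf\ \mathcal U_k/W,
\]
where the infimum is over all $N$, all distributions $F_1,\dots,F_N$, and all environments of supply at most $r$.

For $\Lambda>0$, define
\begin{equation}\label{eq:c}
c(\Lambda)=\min_{s\ge0}\Big\{e^{-s}+(1-e^{-s})\frac s\Lambda\Big\}
=1-\max_{0\le p\le1}(1-p)(1-e^{-p\Lambda}).
\end{equation}
Differentiation shows that the minimum is attained at the root $\sigma$ of $\sigma+e^\sigma-1=\Lambda$, so that
\[
c(\Lambda)=\frac{\sigma+1-e^{-\sigma}}{\sigma+e^\sigma-1}.
\]
The function $c$ decreases continuously and strictly from $1$ to $0$. It satisfies $1-c(\Lambda)\sim\Lambda/4$ as $\Lambda\to0$, and $c(\Lambda)\sim(\ln\Lambda)/\Lambda$ as $\Lambda\to\infty$.

\begin{thm}\label{thm:main}
Let $r\to\infty$, let $k=k(r)\ge2$ satisfy $\ln k=o(\ln r)$, and put $\Lambda=\ln r/(k-1)$. Then
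\[
\gamma(r,k)=c(\Lambda)+o\big(\min\{c(\Lambda),\,1-c(\Lambda)\}\big).
\]
The same formula holds if the infimum is restricted to i.i.d.\ regular buyers and to either
\begin{enumerate}
\item win-or-lose environments, or
\item position environments, whether or not interactive $k$-level auctions are allowed.
\end{enumerate}
\end{thm}
\begin{proof}
Appendix \ref{app:main} deduces this from the results of Sections IV and V.
\end{proof}

\section{Auction Design for Given Quantization Thresholds}

Suppose that buyer $i$ has thresholds $a_i=\eta_{i,0}<\eta_{i,1}<\dots<\eta_{i,k_i}=b_i$ with $k_i\le k$. He is asked to send the largest $\omega_i\le k_i-1$ such that $\eta_{i,\omega_i}\le v_i$. Put $u_{i,l}=1-F_i(\eta_{i,l})$, and define the \emph{quantized virtual value}
\begin{equation}\label{eq:psi}
\psi_i(l)=\frac{R_i(u_{i,l})-R_i(u_{i,l+1})}{u_{i,l}-u_{i,l+1}},\qquad 0\le l<k_i .
\end{equation}
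The next lemma is standard \cite{bns,bp}. For one object and two levels, it gives the auction of \cite[Theorem 1]{cao} with a seller's value of zero.

\begin{lem}\label{lem:given}
Suppose that each $\psi_i$ is strictly increasing. Let $\mathbf q(\boldsymbol\omega)$ maximize $\sum_iq_i\psi_i(\omega_i)$ over $Q$, and let
\[
p_i(\boldsymbol\omega)=\sum_{l=0}^{\omega_i}\eta_{i,l}\big[q_i(l,\boldsymbol\omega_{-i})-q_i(l-1,\boldsymbol\omega_{-i})\big],
\]
where $q_i(-1,\boldsymbol\omega_{-i})=0$. Then truthful quantization is a dominant strategy and never gives a negative utility. The expected revenue is $\E\,G(\psi_1(\omega_1),\dots,\psi_N(\omega_N))$.
\end{lem}
\begin{proof}
The argument is recalled in Appendix \ref{app:given}.
\end{proof}

\section{Worst-Case Optimal Quantization Thresholds}

Let the supply be at most $r$, where $r\ge16$, and let $k\ge2$. Set
\begin{equation}\label{eq:par}
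\zeta=\frac1{k\ln r},\qquad \beta=\frac{\zeta W}{r},\qquad
L=\ln\Big(1+\frac r{\zeta^2}\Big),\qquad \Lambda'=\frac{L+3\sqrt L}{k-1}.
\end{equation}
The seller proceeds as follows.
\begin{itemize}
\item He draws and announces independent shifts $\xi_1,\dots,\xi_N$, uniform on $(0,1)$, and forms the grids
\[
\theta_{i,l}=\beta e^{(l-\xi_i)\Lambda'},\qquad l=1,\dots,k-1.
\]
\item For each $\theta_{i,l}$, he gives buyer $i$ as a threshold the monopoly price for that cost, namely the smallest maximizer of $(\eta-\theta_{i,l})(1-F_i(\eta))$ on $[a_i,b_i]$. Thresholds that coincide with each other or with an endpoint are merged.
\item He runs the auction of Lemma \ref{lem:given}.
\end{itemize}
The thresholds of buyer $i$ depend on the environment and on the other buyers only through $r$ and $W$.

\begin{thm}\label{thm:ach}
For $r\ge16$, $k\ge2$ and every instance of supply at most $r$, these thresholds satisfy the hypothesis of Lemma \ref{lem:given}. The expected revenue is at least $\big(c(\Lambda')-3\zeta\big)W$. In particular, some deterministic choice of thresholds earns this much.
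\end{thm}
\begin{proof}
This is proved in Appendix \ref{app:ach}.
\end{proof}

We next show that the guarantee cannot be improved. In the hard instances, the revenue comes in equal parts from $m$ scales of virtual value, and consecutive scales differ by a factor $e^s$. Each scale is much rarer than the one below it, so a message that pools several scales is worth little more than the lowest of them. A buyer can therefore single out at most $k-1$ scales. On average, the seller fills a fraction $(k-1)/m$ of the capacity meant for a scale with the right buyers. He fills the rest from the next scale, at a discount $e^{-s}$. The supply needed is about $e^{sm}$, so $(k-1)/m\approx s/\Lambda$, and this gives \eqref{eq:c}.

In the two lemmas below, the implied constants are absolute.

\begin{lem}\label{lem:pos}
Let $s>0$, and let $k\ge2$, $m\ge k-1$, $K\ge4$ and $D\ge2e^s$ be integers. There is a position environment of supply at most $mKe^{sm}$, with $KD^m$ i.i.d.\ regular buyers, in which every interactive $k$-level auction satisfying IR and IC earns at most
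\[
\Big[e^{-s}+(1-e^{-s})\frac{k-1}m+O\Big(\frac1D+\frac{(k-1)e^s}{mD}+\frac1{\sqrt K}\Big)\Big]W .
\]
\end{lem}
\begin{proof}
The construction is in Appendix \ref{app:pos}.
\end{proof}

Lemma \ref{lem:pos} relies on fractional quantities to make all scales equally important. With win-or-lose allocations a new difficulty appears: if the seller can predict the scale at which a buyer will be needed, one threshold is enough for that buyer. We prevent this by letting the choices at the higher scales determine, through a random code, who is eligible at the lower ones. The quantizers can be tailored to only a few outcomes of the code, and steering toward those outcomes forfeits the gain at the higher scales. Set systems in which early choices restrict later ones are familiar from lower bounds for online selection \cite{bik,rs}. Here, however, the seller sees all the messages before choosing any winner.

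\begin{lem}\label{lem:bin}
Let $s>0$ and $0<\lambda\le1/8$, and let $k\ge2$, $B\ge8$, $\ell\ge1$ and $m\ge k+\ell-2$ be integers. Put
\[
H=\frac{3\ln(eB)}{1-e^{-s}},\qquad \kappa=He^{-s\ell},\qquad
D=\lceil2BHe^s\rceil,\qquad K=25m^2B^2D\lceil e^{s\ell}\rceil,
\]
and suppose that $\kappa\le\lambda/8$. There is a win-or-lose environment of supply at most $2mKe^{sm}$, with at most $K^2D^m$ i.i.d.\ regular buyers, in which
\[
\frac{\mathcal U_k}{W}\le(1+O(\lambda))\Big[e^{-s}+(1-e^{-s})\frac{k+\ell-2}m\Big]+O\Big(\frac1B+\frac\kappa\lambda\Big).
\]
\end{lem}
\begin{proof}
The construction is in Appendix \ref{app:bin}.
\end{proof}

\subsection{Spectrum Auctions: Bits Needed per Bid}

Consider a primary user who leases idle spectrum to secondary users. If the channels have different capacities and each secondary user can occupy one, the environment is a position environment. If the primary user admits a set of users who can coexist, it is a win-or-lose environment. Our results give the worst-case length of a bid in both models.

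\begin{cor}\label{cor:levels}
Fix $\gamma_0\in(0,1)$. As $r\to\infty$, the least $k$ with $\gamma(r,k)\ge\gamma_0$ is $(1+o(1))\ln r/c^{-1}(\gamma_0)$. The same holds in the two restricted settings of Theorem \ref{thm:main}.
\end{cor}

\begin{table}[h]
\caption{Levels needed for a given fraction of the analog revenue as $r\to\infty$}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Fraction $\gamma_0$ & $0.5$ & $0.9$ & $0.99$\\ \hline
Limit of $k/\ln r$ (rounded) & $0.24$ & $2.25$ & $24.75$\\ \hline
\end{tabular}
\end{table}

For coarse bids, the answer can also be given in terms of the number of buyers.

\begin{cor}\label{cor:N}
Let $k\ge2$ and $\Lambda_N=\ln N/(k-1)\to\infty$. Over all instances with at most $N$ buyers, the best guaranteed fraction of $W$ is $(1+o(1))(\ln\Lambda_N)/\Lambda_N$, with or without interaction. For binary bids it is
\[
(1+o(1))\frac{\ln\ln N}{\ln N}.
\]
For win-or-lose environments and simultaneous bids, it lies between $1-o(1)$ and $2+o(1)$ times $(\ln\Lambda_N)/\Lambda_N$.
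\end{cor}

Both corollaries are proved in Appendix \ref{app:main}. In the single-object simulations of \cite{cao}, uniformly random thresholds earned less than optimized ones. Corollary \ref{cor:N} shows that random thresholds are nevertheless asymptotically optimal in the worst case, when they are drawn independently and uniformly on a logarithmic scale of virtual values.

\section{Conclusion}

For independent buyers and downward-closed constraints with large supply $r$, we determined the worst-case revenue of auctions with $k\le r^{o(1)}$ bid levels. Independently shifted geometric thresholds attain it in dominant strategies. The result is asymptotic and does not give the exact guarantee for a fixed supply. Our converse for interactive auctions uses position environments, and our win-or-lose instances use general set systems. The corresponding curves for interactive win-or-lose auctions and for pairwise interference constraints are not determined here.

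\appendices

\section{Proof of Lemma \ref{lem:given}}\label{app:given}

Fix $i$ and $\boldsymbol\omega_{-i}$, and omit the latter from the notation. Adding the optimality inequalities for the bids $l-1$ and $l$ gives
\[
\big(\psi_i(l)-\psi_i(l-1)\big)\big(q_i(l)-q_i(l-1)\big)\ge0,
\]
so $q_i$ is nondecreasing. The utility of the bid $\omega$ is $\sum_{l\le\omega}(v_i-\eta_{i,l})(q_i(l)-q_i(l-1))$. The truthful bid collects exactly the terms with $\eta_{i,l}\le v_i$. It is therefore optimal, and its utility is nonnegative. Since $\Pr(\omega_i\ge l)=u_{i,l}$ and $R_i(0)=0$, the expected payment is
\[
\sum_lR_i(u_{i,l})\big(q_i(l)-q_i(l-1)\big)
=\sum_lq_i(l)\big(R_i(u_{i,l})-R_i(u_{i,l+1})\big)=\E\big[q_i(\omega_i)\psi_i(\omega_i)\big].
\]
Averaging over $\boldsymbol\omega_{-i}$ and summing over $i$ gives the revenue formula. \qed

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

Write $c'=c(\Lambda')$ and $M=W/\zeta$, so that $L=\ln((M+\beta)/\beta)$. The assumptions give $L\ge6$ and $\zeta<1/2$.

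\emph{Step 1: the quantized virtual values.}
Let $\eta$ be the threshold that comes from a grid point $\theta$. Then $u=1-F_i(\eta)$ is the largest maximizer of $R_i(u)-\theta u$. The function $\bar R_i(u)-\theta u$ has the same maximum and the same largest maximizer. Hence $R_i(u)=\bar R_i(u)$, and the events $\{v_i\ge\eta\}$ and $\{\phi_i\ge\theta\}$ agree almost surely. Also $R_i=\bar R_i$ at $0$ and $1$. So \eqref{eq:psi} gives
\[
\psi_i(\omega_i)=\E[\phi_i\mid\omega_i,\xi_i].
\]
Consecutive cells are separated by a grid point, so $\psi_i$ is strictly increasing. Put $Y_i=\psi_i(\omega_i)^+$. The $Y_i$ are independent, because the pairs $(v_i,\xi_i)$ are. By Lemma \ref{lem:given}, the expected revenue is $\E G(\mathbf Y)$, and by Jensen's inequality $\E G(\mathbf Y)\le W$.

\emph{Step 2: one buyer.}
We claim that
\begin{equation}\label{eq:icx}
\E(Y_i-t)^+\ge\E(c'\phi_i-t)^+\qquad\text{for }\beta\le t\le M+\beta .
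\end{equation}
For $x>t$, let $P(x)$ be the probability that $(t,x]$ contains a grid point of buyer $i$. For $x\le t$, let $P(x)=0$. Given $\xi_i$, the event that $(t,\phi_i]$ contains a grid point is determined by $\omega_i$. Integrating $\psi_i(\omega_i)-t$ over this event gives
\[
\E(Y_i-t)^+\ge\E\big[(\phi_i-t)P(\phi_i)\big].
\]
It is therefore enough to show that $(x-t)P(x)\ge c'x-t$ for all $x>t$.

Taking $s=\sqrt{\Lambda'}$ in \eqref{eq:c} shows that $c'\le2/\sqrt{\Lambda'}$. Since $L\ge6$, it follows that
\[
c'\Lambda'\le2\sqrt{L+3\sqrt L}\le3\sqrt L .
\]
Now let $s=\ln(x/t)$. The numbers $\ln(\theta_{i,l}/\beta)$ are the points of a uniformly shifted lattice of spacing $\Lambda'$ that fall in $(0,L+3\sqrt L)$. As $0\le\ln(t/\beta)\le L$, this range contains a part of $(\ln(t/\beta),\ln(x/\beta)]$ of length at least $\min\{s,c'\Lambda'\}$. Hence $P(x)\ge\min\{s/\Lambda',c'\}$. Both terms of the minimum are large enough. Indeed $(x-t)c'\ge c'x-t$, and by \eqref{eq:c},
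\[
(x-t)\frac s{\Lambda'}=x(1-e^{-s})\frac s{\Lambda'}\ge x(c'-e^{-s})=c'x-t .
\]
This proves \eqref{eq:icx}. With $Z_i=(c'\phi_i-\beta)^+$, it implies
\begin{equation}\label{eq:icx2}
\E(Y_i-t)^+\ge\E(Y_i-t-\beta)^+\ge\E(Z_i-t)^+\qquad\text{for }0\le t\le M .
\end{equation}

\emph{Step 3: all buyers.}
In each coordinate, $G$ is convex, nondecreasing and $1$-Lipschitz. For $\mathbf x\ge0$, define
\[
\tilde G(\mathbf x)=G\big(\min(x_1,M),\dots,\min(x_N,M)\big)+\sum_i(x_i-M)^+ .
\]
Then $\tilde G\ge G$. In each coordinate, $\tilde G$ is also convex, nondecreasing and $1$-Lipschitz, and it is affine beyond $M$. As a function of $x_i$ alone, it therefore equals a constant plus $\int_{[0,M]}(x_i-t)^+d\mu(t)$ for some nonnegative measure $\mu$. By \eqref{eq:icx2} and independence, replacing the $Y_i$ by the $Z_i$ one at a time cannot increase $\E\tilde G$. Thus
\begin{equation}\label{eq:hybrid}
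\E\tilde G(\mathbf Y)\ge\E\tilde G(\mathbf Z)\ge\E G(\mathbf Z)\ge c'W-\beta r=(c'-\zeta)W .
\end{equation}

\emph{Step 4: large values.}
Let $\mathbf Y^{(i)}$ be $\mathbf Y$ with coordinate $i$ set to zero. If no coordinate exceeds $M$, then $\tilde G(\mathbf Y)=G(\mathbf Y)$. For every $i$ we also have $\tilde G(\mathbf Y)\le Y_i+\tilde G(\mathbf Y^{(i)})$, and $G(\mathbf Y)\ge Y_i$ because $Q$ contains the unit vectors. Hence
\[
\tilde G(\mathbf Y)-G(\mathbf Y)\le\sum_i\ind\{Y_i>M\}\,\tilde G(\mathbf Y^{(i)}).
\]
By independence and monotonicity, $\E G(\mathbf Y)\ge(1-\tau)\E\tilde G(\mathbf Y)$, where $\tau=\sum_i\Pr(Y_i>M)$. Finally,
\[
1-e^{-\tau}\le\Pr\big(\max_iY_i>M\big)\le\E G(\mathbf Y)/M\le\zeta,
\]
so $\tau\le2\zeta$. Together with \eqref{eq:hybrid}, this gives $\E G(\mathbf Y)\ge(1-2\zeta)(c'-\zeta)W\ge(c'-3\zeta)W$. \qed

\section{Proof of Lemma \ref{lem:pos}}\label{app:pos}

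\emph{Step 1: reduction to finitely many scales.}
This step is also used in Appendix \ref{app:bin}. Given $0=\delta_0<\delta_1<\dots<\delta_{m+1}=1$, put
\[
w_j=e^{-sj},\qquad \pi_j=\delta_j-\delta_{j-1},\qquad 1\le j\le m+1 .
\]
Buyer $i$ has \emph{scale} $J_i=j$ if $u_i\in(\delta_{j-1},\delta_j]$. Let $x(u)=w_j$ on this interval, and let $X_i=w_{J_i}$. For $\epsilon_0>0$, give all buyers the distribution
\[
F^{-1}(1-u)=\frac1u\int_0^ux(y)\,dy+\epsilon_0(1-u).
\]
The right side is Lipschitz with slope at most $-\epsilon_0$, so $F$ has a positive density on a bounded interval. Its revenue curve is concave with derivative $x(u)+\epsilon_0(1-2u)$. The buyers are therefore regular, and $|\phi_i-X_i|\le\epsilon_0$.

By Myerson's theorem, any auction satisfying IR and IC earns at most $\E\sum_iq_iX_i+\epsilon_0N$, while $W\ge\E G(\mathbf X)-\epsilon_0N$. As $\epsilon_0$ can be arbitrarily small, it suffices to compare the \emph{surplus} $\E\sum_iq_iX_i$ with $\E G(\mathbf X)$. We bound the surplus for all strategies, ignoring incentives. Condition on all coin tosses, and on the relative position of each $u_i$ within its interval. These are independent of the scales. We may thus assume that the protocol is deterministic, and that the only private input of buyer $i$ is $J_i$.

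\emph{Step 2: the environment.}
Take $N=KD^m$. For $j\le m$, let $n_j=KD^{j-1}$ and $\delta_j=n_j/N$. Let $\alpha_j=\chi/(n_jw_j)$, where $\chi$ is chosen so that $\sum_{j\le m}\alpha_j=1$. Then $\chi\le n_1w_1\le K$. Position $h$ has size $g_h=\sum_{j:\,n_j\ge h}\alpha_j$. The supply is $\sum_j\alpha_jn_j\le mKe^{sm}$, and for $\mathbf y\ge0$,
\[
G(\mathbf y)=\sum_{j=1}^m\alpha_j\,\mathrm{top}_{n_j}(\mathbf y),
\]
where $\mathrm{top}_n$ is the sum of the $n$ largest coordinates. The number of buyers with $X_i\ge w_j$ is binomial with mean $n_j$. So $\E\,\mathrm{top}_{n_j}(\mathbf X)\ge w_j(n_j-\sqrt{n_j})$, and
\begin{equation}\label{eq:posopt}
\E G(\mathbf X)\ge\chi m(1-K^{-1/2}).
\end{equation}

\emph{Step 3: the surplus of a protocol.}
Let $Y_i$ be the conditional mean of $X_i$ given all messages, and put $t_j=w_{j+1}+4w_j/D$. Since $\mathrm{top}_n(\mathbf y)\le nt+\sum_i(y_i-t)^+$ for every $t$, the surplus is at most
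\begin{equation}\label{eq:dual}
\E G(\mathbf Y)\le\chi m\Big(e^{-s}+\frac4D\Big)+\frac\chi N\sum_{i=1}^N\E\sum_{j=1}^m\frac{(Y_i-t_j)^+}{\delta_jw_j}.
\end{equation}
Fix $i$ and the scales of the other buyers. By Kraft's inequality, at most $k$ transcripts can occur as $J_i$ varies. They partition $\{1,\dots,m+1\}$ into at most $k$ cells. The inputs that produce a given transcript form a product set \cite{kn}, so $Y_i=\E[X_i\mid J_i\in I]$ on the cell $I$. This cell contributes
\begin{equation}\label{eq:cell}
\sum_{j=1}^m\frac1{\delta_jw_j}\Big(\sum_{h\in I}\pi_h(w_h-t_j)\Big)^+
\end{equation}
to the $i$th expectation in \eqref{eq:dual}. Let $d=\max I$ and $\vartheta=e^s/D\le1/2$. We have $\delta_hw_h=\vartheta^{j-h}\delta_jw_j$ and $\delta_h/2\le\pi_h\le\delta_h$. There are three kinds of terms in \eqref{eq:cell}.
\begin{itemize}
\item If $j<d$, the scales $h\le j$ add at most $2\delta_jw_j$ to the inner sum. The scale $d$ subtracts at least $(\delta_{j+1}/2)(4w_j/D)=2\delta_jw_j$, and all other scales contribute negatively. The term is zero.
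\item If $j=d$, the term is at most $1-e^{-s}+\sum_{h<d}\vartheta^{d-h}\le1-e^{-s}+2\vartheta$.
\item If $j>d$, the term is at most $2\vartheta^{j-d}$. These terms sum to at most $4\vartheta$.
\end{itemize}
The cell that contains $m+1$ thus contributes zero, and each of the at most $k-1$ others contributes at most $1-e^{-s}+6\vartheta$. By \eqref{eq:dual}, the surplus is at most
\[
\chi m\Big[e^{-s}+\frac4D+\frac{k-1}m\big(1-e^{-s}+6\vartheta\big)\Big].
\]
Division by \eqref{eq:posopt} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:bin}}\label{app:bin}

We use a standard maximal inequality. Let each of $\Sigma_1,\dots,\Sigma_n$ be a sum of independent $[0,1]$-valued variables, and let $\mu_a=\E\Sigma_a$. Different sums may be dependent. For $0<z\le1$,
\begin{equation}\label{eq:max}
\E\max_a\big(\Sigma_a-(1+z)\mu_a\big)^+\le\frac{\ln(1+n)}z,\qquad
\E\max_a\big((1-z)\mu_a-\Sigma_a\big)^+\le\frac{\ln(1+n)}z .
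\end{equation}
Indeed, $\E e^{\pm z\Sigma_a}\le\exp((e^{\pm z}-1)\mu_a)\le\exp((\pm z+z^2)\mu_a)$. So the exponential of $z$ times either maximum has mean at most $1+n$, and Jensen's inequality applies.

\emph{Step 1: the environment.}
Put $\epsilon=1/B$. We use Step 1 of Appendix \ref{app:pos} with
\[
\delta_j=\frac{D^{j-m}}K,\qquad n_j=\lceil Ke^{sj}\rceil,\qquad N_j=\frac{n_j}{\delta_j},\qquad 1\le j\le m,
\]
and with $N=N_1\le K^2D^m$ buyers. The choice of $D$ and $K$ gives
\begin{equation}\label{eq:facts}
K\le n_jw_j\le K+1,\qquad \delta_{j+1}\ge D\delta_j,\qquad N_{j+1}\le\epsilon N_j\ \ (j<m),\qquad 2H/D\le\epsilon .
\end{equation}

A \emph{route} is a sequence $T=(T_1,\dots,T_m)$ in which $T_j$ is an $n_j$-element subset of $\{1,\dots,Bn_j\}$. Its \emph{node} at depth $j$ is $(j;T_1,\dots,T_{j-\ell})$, where the list is empty if $j\le\ell$. The nodes form a tree of depth $m$. Each node of depth $j$ is given a \emph{pool} of $N_j$ buyers, contained in the pool of its parent. The root has all $N$ buyers, and the other pools are chosen in Step 2. Each pool of depth $j$ is cut, in order of index, into $Bn_j$ \emph{blocks} of size $1/(B\delta_j)$. This size is an integer because $B$ divides $K$. Write $C_1(T)\supseteq\dots\supseteq C_m(T)$ for the pools along $T$, and let $C_{m+1}(T)=\emptyset$.

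A set of winners is feasible if, for some route $T$, it is a disjoint union $S_1\cup\dots\cup S_m$ of the following kind: $S_j$ lies in the blocks of $C_j(T)$ indexed by $T_j$, and has at most one buyer in each. This family is downward closed and contains all singletons. Its supply is at most $\sum_jn_j\le2mKe^{sm}$.

Since $\binom{Bn}{n}\le(eB)^n$ and $\sum_{h\le j}n_h\le2Ke^{sj}/(1-e^{-s})$, we have
\begin{equation}\label{eq:count}
\begin{aligned}
\ln\big(1+\#\{(T_1,\dots,T_j)\}\big)&\le HKe^{sj}\le Hn_j,\\
\ln\big(1+\#\{\text{nodes of depth }j\}\big)&\le\kappa n_j .
\end{aligned}
\end{equation}
For $j>\ell$, the second line follows from the first, applied at $j-\ell$. For $j\le\ell$, there is one node and $\kappa K\ge1$.

\emph{Step 2: choice of the pools.}
Call a non-root node \emph{bad for} a set $A$ of buyers if the fraction of its pool that lies in $A$ exceeds the corresponding fraction for its parent by more than $\epsilon/m$. We claim that the pools can be chosen so that, for every $A$ and every depth, fewer than $N$ nodes of that depth are bad for $A$.

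Draw the pools depth by depth, each as an independent uniform subset of the required size of its parent's pool. Fix $A$ and a depth $j$, and condition on the pools of depth $j-1$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, each node of depth $j$ is bad with probability at most $\exp(-2N_j\epsilon^2/m^2)$. This is at most $e^{-50n_j}$, because $N_j\ge Kn_j$. These events are independent, and there are at most $e^{n_j}$ nodes by \eqref{eq:count}. So $N$ or more are bad with probability at most $(e^{n_j}e^{-50n_j})^N\le e^{-2N}$. Since $m\le N$, the union bound $m2^Ne^{-2N}$ is less than $1$. This proves the claim, and we fix such pools.

\emph{Step 3: analog bids.}
Call a block at depth $j$ \emph{occupied} if it contains a buyer of scale exactly $j$. This has probability at least $y-y^2/2$, where $y=\pi_j/(B\delta_j)\in[(1-\epsilon)\epsilon,\epsilon]$. In each pool of depth $j$, the number of occupied blocks is therefore binomial with mean at least $(1-2\epsilon)n_j$. By \eqref{eq:max} and \eqref{eq:count}, all these pools have at least $(1-\lambda)(1-2\epsilon)n_j-\mathcal E_j$ occupied blocks, where $\mathcal E_j\ge0$ and $\E\mathcal E_j\le\kappa n_j/\lambda$.

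Choose $T_1,T_2,\dots$ in turn, so that $T_j$ indexes as many occupied blocks of the current pool as possible. Serve one buyer of scale $j$ from each of these blocks. Buyers of different scales are distinct, so
\begin{equation}\label{eq:binopt}
\E G(\mathbf X)\ge mK(1-\lambda-2\epsilon-\kappa/\lambda).
\end{equation}

\emph{Step 4: quantized bids.}
Fix a deterministic simultaneous protocol. The message of buyer $i$ partitions $\{1,\dots,m+1\}$ into at most $k$ cells. For $j\le m$, let $A_j$ be the set of buyers for whom $j$ is the largest element of its cell. Each buyer belongs to at most $k-1$ of the sets $A_1,\dots,A_m$. The surplus is linear in the allocation, so we may assume that the messages determine a route $T$ and a feasible set $S_1\cup\dots\cup S_m$ for that route.

Let $\Gamma_j$ be the union of $C_{j+1}(T)$ with the blocks of $C_j(T)$ indexed by $T_j$. This set lies in $C_j(T)$ and is determined by $(T_1,\dots,T_j)$. By \eqref{eq:facts}, $\delta_j|\Gamma_j|\le2\epsilon n_j$. Count the buyers of scale $j$ in three sets:
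\[
V_j\ \text{in }\Gamma_j\cap A_j,\qquad V_j'\ \text{in }\Gamma_j\setminus A_j,\qquad V_j''\ \text{in }C_{j+1}(T).
\]
Credit each member of $S_j$ with $w_{j+1}$, which covers its value if its scale exceeds $j$. A member of $S_j$ of scale $j$ needs a further $w_j-w_{j+1}$, and it lies in $\Gamma_j$. A winner of scale $j$ in some $S_d$ with $d>j$ needs at most $w_j=(w_j-w_{j+1})+w_{j+1}$, and it lies in $C_{j+1}(T)\subseteq\Gamma_j$. Therefore
\begin{equation}\label{eq:account}
\sum_iq_iX_i\le\sum_{j=1}^m\Big[n_jw_{j+1}+(1-e^{-s})w_j(V_j+V_j')+w_{j+1}V_j''\Big].
\end{equation}
We bound the three counts in turn.

\emph{The count $V_j''$.}
It vanishes for $j=m$. For $j<m$, a fixed pool of depth $j+1$ contains on average at most $\epsilon n_j$ buyers of scale $j$. By \eqref{eq:max} with $z=1$ and \eqref{eq:count}, $\E V_j''\le2\epsilon n_j+\kappa n_{j+1}$. Hence
\begin{equation}\label{eq:v2}
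w_{j+1}\E V_j''\le(K+1)(2\epsilon+\kappa).
\end{equation}

\emph{The count $V_j'$.}
Let $P_i$ be the conditional probability that $J_i=j$, given the message of buyer $i$. The $P_i$ are independent and have mean $\pi_j\le\delta_j$. If $i\notin A_j$, the cell containing $j$ also contains a larger index, so it has probability at least $\delta_{j+1}/2$. Thus $P_i\le2/D$. Since the messages determine $\Gamma_j$,
\[
\E V_j'=\E\sum_{i\in\Gamma_j\setminus A_j}P_i .
\]
Apply \eqref{eq:max} with $z=1$ to the variables $DP_i/2$, with one sum for each $(T_1,\dots,T_j)$. By \eqref{eq:count} and \eqref{eq:facts},
\begin{equation}\label{eq:v1}
\E V_j'\le4\epsilon n_j+\frac2DHn_j\le5\epsilon n_j .
\end{equation}

\emph{The count $V_j$.}
We have two bounds for it. Write $\rho_j(C)=|C\cap A_j|/|C|$. Applying \eqref{eq:max} to the number of scale-$j$ buyers in $C\cap A_j$, over all pools $C$ of depth $j$, gives
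\begin{equation}\label{eq:first}
V_j\le(1+\lambda)n_j\,\rho_j(C_j(T))+\mathcal E_j',\qquad \mathcal E_j'\ge0,\quad \E\mathcal E_j'\le\kappa n_j/\lambda .
\end{equation}
For the second bound, call a node \emph{bad} if it is bad for one of $A_1,\dots,A_m$. By Step 2 there are at most $m^2N$ bad nodes. They depend on the protocol but not on the scales. A node of depth at least $j+\ell$ determines $(T_1,\dots,T_j)$, and hence $\Gamma_j$. Apply \eqref{eq:max} with $z=1$ to the sets $\Gamma_j$ determined by the bad nodes of such depths. Whenever $T$ passes through one of these nodes,
\begin{equation}\label{eq:second}
V_j\le4\epsilon n_j+\mathcal E_j'',\qquad \mathcal E_j''\ge0,\quad \E\mathcal E_j''\le\ln(1+m^2N)\le\epsilon n_j .
\end{equation}
The last inequality holds because $N\le K^{m+2}$ and $m^2\le K$, so that $\ln(1+m^2N)\le(m+4)\ln K\le5m\sqrt K\le\epsilon K$.

Let $d$ be the depth of the deepest bad node on $T$, with $d=1$ if there is none. For $j\le d-\ell$, use \eqref{eq:second}. For the at most $\ell-1$ indices with $d-\ell<j<d$, use \eqref{eq:first} and $\rho_j\le1$. For $j\ge d$, use \eqref{eq:first} again. No node of $T$ deeper than $d$ is bad, so $\rho_j(C_j(T))\le\rho_j(C_d(T))+\epsilon$ for these $j$. Moreover $\sum_j\rho_j(C_d(T))\le k-1$, because each buyer lies in at most $k-1$ of the $A_j$. In every realization, then,
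\[
\sum_{j=1}^m\frac{V_j}{n_j}\le(1+\lambda)(k+\ell-2+\epsilon m)+4\epsilon m+\sum_{j=1}^m\frac{\mathcal E_j'+\mathcal E_j''}{n_j}.
\]
Taking expectations gives
\begin{equation}\label{eq:v0}
\E\sum_{j=1}^m\frac{V_j}{n_j}\le(1+\lambda)(k+\ell-2)+m\Big(7\epsilon+\frac\kappa\lambda\Big).
\end{equation}

Substituting \eqref{eq:v2}, \eqref{eq:v1} and \eqref{eq:v0} into \eqref{eq:account} bounds the surplus by
\[
m(K+1)\Big[e^{-s}+(1+\lambda)(1-e^{-s})\frac{k+\ell-2}m+14\epsilon+\frac{2\kappa}\lambda\Big].
\]
The last factor in \eqref{eq:binopt} is at least $1/2$. Also $K+1\le(1+\epsilon)K$ and $k+\ell-2\le m$. Division by \eqref{eq:binopt} proves the lemma. \qed

\section{Proofs of Theorem \ref{thm:main} and the Corollaries}\label{app:main}

Let $\sigma$ be the root of $\sigma+e^\sigma-1=\Lambda$, and put $\Delta=(1-e^{-\sigma})\sigma/\Lambda$. Then $c(\Lambda)=e^{-\sigma}+\Delta$. Since $\sigma\le\Lambda/2$, we have
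\[
\Delta\le\min\{c(\Lambda),1-c(\Lambda)\}.
\]
By passing to subsequences, it suffices to consider two cases.
\begin{itemize}
\item \emph{Case A: $\Lambda\to\infty$.} Here $e^\sigma\sim\Lambda$ and $c(\Lambda)\sim\Delta\sim\sigma/\Lambda$. Also $\zeta\le1/\Lambda=o(\Delta)$.
\item \emph{Case B: $\Lambda$ is bounded.} Here $k\to\infty$, and both $\sigma$ and $\Delta$ are $\Theta(\Lambda)$. Also $\zeta\le1/k=o(\Delta)$.
\end{itemize}

\emph{Achievability.}
Since $\ln k=o(\ln r)$, \eqref{eq:par} gives $\Lambda'=\nu\Lambda$ with $1\le\nu=1+o(1)$. The first expression in \eqref{eq:c} shows that $c(\nu\Lambda)\ge c(\Lambda)/\nu$. The second, with $1-e^{-\nu x}\le\nu(1-e^{-x})$, shows that $1-c(\nu\Lambda)\le\nu(1-c(\Lambda))$. Hence
\[
c(\Lambda)-c(\Lambda')\le(\nu-1)\min\{c(\Lambda),1-c(\Lambda)\}.
\]
As $\zeta=o(\Delta)$, Theorem \ref{thm:ach} gives the required lower bound in all the settings of Theorem \ref{thm:main}.

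\emph{Choice of $m$ in the converse.}
We now construct instances in which the fraction earned is at most $c(\Lambda)+o(\Delta)$. In each use of Lemma \ref{lem:pos} or \ref{lem:bin}, let $m$ be the largest integer for which the stated bound on the supply is at most $r$. For all the parameters chosen below, $e^s$ and $1/s$ are at most $r^{o(1)}$. Consequently $m\le(\ln r)/s\le r^{o(1)}$, and in each case also $K=r^{o(1)}$. The supply bound is thus $e^{sm}r^{o(1)}$, so
\[
sm\sim\ln r,\qquad \frac{k-1}m\sim\frac s\Lambda .
\]

\emph{Position environments.}
In Lemma \ref{lem:pos}, take $s=\sigma$ and $K=\lceil\zeta^{-2}\rceil$. Take $D=\lceil\sigma e^\sigma\rceil$ in Case A, and $D=\lceil ke^\sigma\rceil$ in Case B. The hypotheses hold for large $r$, since $(k-1)/m\le1/2+o(1)$. The main terms equal $e^{-\sigma}+(1+o(1))\Delta$. The error term is $O(1/\Lambda)$ in Case A and $O(1/k)$ in Case B, and so it is $o(\Delta)$.

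\emph{Win-or-lose environments, Case A.}
In Lemma \ref{lem:bin}, take $s=\sigma+\sqrt\sigma$, $\ell=1$, $B=\lceil\Lambda\rceil$ and $\lambda=1/\sigma$. Then $H=O(\sigma)$ and
\[
\kappa/\lambda=O\big(\sigma^2e^{-\sqrt\sigma}/\Lambda\big)=o(1/\Lambda).
\]
The hypotheses hold for large $r$. The lemma gives the bound $(1+o(1))\sigma/\Lambda+O(1/\Lambda)=c(\Lambda)+o(\Delta)$.

\emph{Win-or-lose environments, Case B.}
Take $s=\sigma$, $B=k$ and $\lambda=1/k$. Let $\ell$ be the least positive integer with $\kappa\le k^{-2}$. Since $H=O(k\ln k)$, we have $s\ell=O(\ln k)=o(\ln r)$, and therefore $\ell=o(m)$. The hypotheses again hold for large $r$. The lemma gives the bound
\[
e^{-\sigma}+(1+o(1))\Delta+o(\sigma)+O(1/k)=c(\Lambda)+o(\Delta).
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\emph{Proof of Corollary \ref{cor:levels}.}
For fixed $y\in(0,1)$, apply Theorem \ref{thm:main} with $k=\lceil(1\pm y)\ln r/c^{-1}(\gamma_0)\rceil$. Since $c$ is continuous and strictly decreasing, the guarantee is eventually above $\gamma_0$ for the larger $k$ and below $\gamma_0$ for the smaller one. The guarantee is nondecreasing in $k$, and $y$ is arbitrary. \qed

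\emph{Proof of Corollary \ref{cor:N}.}
The hypothesis implies $k=o(\ln N)$. The supply never exceeds the number of buyers, so the lower bounds follow from Theorem \ref{thm:main} with $r=N$. For the upper bounds, consider the instances of Case A. In the position instance $\ln D\sim s$, so there are $KD^m=r^{1+o(1)}$ buyers. In the win-or-lose instance $\ln D\sim2s$, so there are at most $K^2D^m=r^{2+o(1)}$ buyers. Use these instances with $r=N^{1-y}$ and $r=N^{1/2-y}$, respectively, where $y>0$ is fixed and arbitrarily small. The claims follow from $c(\Lambda)\sim(\ln\Lambda)/\Lambda$. \qed

\end{document}
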